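# Label Selection on Graphs with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to choose $k$ vertices of a weighted graph whose labels predict the remaining labels. The worst case error bound of Guillory and Bilmes depends on a function $\Psi$ which a few outlying vertices can drive to zero. We give a bound that discounts $z$ outliers, and show that it characterizes the guarantees, affine in the label smoothness, that deterministic label selection can achieve. Our main result is a polynomial time algorithm that optimizes this bound within an absolute constant factor, with no extra labels and no extra outliers. A simpler algorithm achieves the factor $1+2/\epsilon$ with $(1+\epsilon)z$ outliers. Even for $z=0$, the best published factor grows faster than $\log n$.

## 1 Introduction

Let $V=[n]$ be the vertices of an undirected graph with nonnegative weight matrix $W$ and unknown labels $y\in\{0,1\}^n$. A learner picks a set $L$ of at most $k$ vertices, where $1\le k\le n$. It observes $y_L$, predicts $\hat y\in\{0,1\}^n$, and makes $\|y-\hat y\|^2$ errors. Smoothness is measured by $\Phi(y)=\sum_{i<j}W_{i,j}|y_i-y_j|$. Write $\Gamma(A,B)=\sum_{i\in A,j\in B}W_{i,j}$ and $\Gamma(T)=\Gamma(T,V\setminus T)$.

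Guillory and Bilmes [2009] proved that every $\hat y$ agreeing with $y$ on $L$ satisfies
$$\|y-\hat y\|^2\le\frac{\Phi(y)+\Phi(\hat y)}{\Psi(L)},\qquad \Psi(L)=\min_{\emptyset\ne T\subseteq V\setminus L}\frac{\Gamma(T)}{|T|}.$$
They raised two difficulties. The first is how to maximize $\Psi$. With $k$ labels, the best approximation factor we know in the literature is $O(\log n\sqrt{\log\log n})$, obtained by combining John et al. [2026] with Hajiaghayi [2026]. The second is sensitivity to outliers, which no maximization algorithm can repair. If we add $k+1$ isolated vertices to any graph, every choice of $L$ has $\Psi(L)=0$.

We address both together. For $z\ge0$ define
$$\Psi_z(L)\triangleq\min_{T\subseteq V\setminus L,\ |T|>z}\frac{\Gamma(T)}{|T|-z},\qquad \Psi_z^*\triangleq\max_{|L|\le k}\Psi_z(L),$$
where an empty minimum is $\infty$. Thus $\Psi_0=\Psi$. Our main result, Theorem 4, finds in deterministic polynomial time a set with
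$$|L|\le k,\qquad \Psi_z(L)\ge\Psi_z^*/C$$
for an absolute constant $C$.

This has a direct meaning for learning. Suppose some learner with $k$ deterministic queries, even adaptive ones, guarantees expected error $\alpha+\beta\Phi(y)$. Then an efficient single batch learner guarantees $\alpha+C\beta\Phi(y)$. The additive term is unchanged, which matters when it is a constant fraction of $n$.

Our value of $C$ is far too large for practical use. Theorem 2 gives small constants at the price of a factor $1+\epsilon$ in the additive term. In algorithmic statements, weights are integers written in binary and all parameters are rational.

## 2 Worst Case Bound with Outliers

We first express $\Psi_z$ through flows. For $b\in\mathbb R_{\ge0}^V$ and $t\ge0$, let $b(S)=\sum_{i\in S}b_i$ and
$$g_t^b(L)\triangleq\min_{S\supseteq L}\ b(S)+t\,\Gamma(S).$$
By the max-flow min-cut theorem, this is the largest flow into $L$ when vertex $i$ supplies at most $b_i$ and edge $(i,j)$ has capacity $tW_{i,j}$. It is computable in polynomial time, nondecreasing in $t$, and monotone and submodular in $L$ (see Guillory and Bilmes [2011, Lemma 2]). We write $g_t$ when every $b_i=1$. Taking complements, and reading $1/0=\infty$, gives
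$$\Psi_z(L)\ge 1/t\iff |T|\le z+t\,\Gamma(T)\ \ \forall\,T\subseteq V\setminus L\iff g_t(L)\ge n-z.\tag{1}$$

The flow also defines a prediction method, which we call *flow prediction*. Decompose a maximum flow for $g_t(L)$ into paths, allowing paths of length zero. Vertex $i$ selects each path starting at $i$ with probability equal to its flow, and copies the label at the end of the selected path. With the remaining probability it flips a fair coin.

**Theorem 1.** *Suppose $\Psi_z(L)\ge1/t$. Then every $\hat y$ consistent with $y_L$ satisfies*
$$\|y-\hat y\|^2\le z+t\,(\Phi(y)+\Phi(\hat y)),$$
*and flow prediction satisfies*
$$\mathbb E\|y-\hat y\|^2\le z/2+t\,\Phi(y).\tag{2}$$
*Conversely, suppose a learner makes at most $k$ deterministic, possibly adaptive, queries followed by a possibly random prediction. If it satisfies (2) for every $y$, then $\Psi_z^*\ge1/t$.*

*Proof.* The set $I$ of errors of a consistent prediction avoids $L$. Each edge leaving $I$ is cut by $y$ or by $\hat y$, so (1) gives the first bound.

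In flow prediction the expected number of coin flips is $n-g_t(L)\le z$, and each is wrong with probability $1/2$. A copied label is wrong only if its path uses an edge cut by $y$. Such paths carry total flow at most $t\Phi(y)$. This proves (2).

For the converse, let $L$ be the set queried when every answer is $0$, and let $T\subseteq V\setminus L$. The labelings $0$ and $1_T$ produce the same distribution of predictions, so their expected errors sum to at least $|T|$. Hence $|T|\le z+t\Gamma(T)$. $\square$

At $z=0$ the first bound and its proof are those of Guillory and Bilmes [2009]. The converse adapts the tightness argument of Guillory and Bilmes [2011]. In the example with $k+1$ added isolated vertices, $\Psi_{k+1}(L)$ is at least the value of $\Psi(L)$ in the original graph. The outliers now cost only an additive term.

## 3 Pruning Algorithm

Our first method starts with every vertex labeled and discards labels while the bound permits. It tries first the vertices that can absorb the least flow on their own. The left of Figure 1 shows the method.

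```
Prune(t, c, ζ)                           Swap(b, s)
  a(v) ← g_t({v}) for all v                L ← k vertices of largest b_v
  A ← V                                    while some v ∈ L, o ∉ L have
  for v in nondecreasing order of a            F(L − v + o) > (1 + 1/k) F(L)
     if g_ct(A − v) ≥ n − ζ                   L ← L − v + o
        A ← A − v                          return L
  return A
```
Figure 1: Left: The pruning algorithm. Right: The local search of Section 4, where $F$ is defined.

Let $A$ be the output for $t>0$, $c\ge1$ and $\zeta\ge0$. By (1), $\Psi_\zeta(A)\ge1/(ct)$, so our task is to bound $|A|$. For the analysis, scale the weights so that $t=1$, and put $D(T)=|T|-c\,\Gamma(T)$. Then
$$D(T)\le\zeta\quad\text{whenever }T\cap A=\emptyset.\tag{3}$$
Each $v\in A$ has a *witness* $T_v$ with
$$D(T_v)>\zeta,\qquad T_v\cap A=\{v\},\qquad a(u)\le a(v)\ \ \forall u\in T_v.\tag{4}$$
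Indeed, when the deletion of $v$ was refused, some set with $D>\zeta$ avoided all the other current labels. This set contains $v$, since the current labels satisfied (3). Its other members had already been deleted.

Given $R\subseteq A$ and $S\supseteq R$, we use the following notation.

- $U$ is the set of vertices of $S$ in at least one witness $T_v$ with $v\in R$, and $M$ is the set of those in at least two.
- $P_v=(S\cap T_v)\setminus M$ for $v\in R$, and $P=U\setminus M$. The sets $P_v$ partition $P$, and $v\in P_v$.
- $\pi=\sum_{v\in R}\Gamma(P_v)$ and $m=\Gamma(M,V\setminus U)$.

Note that $\Gamma(P)\le\pi$ and $\Gamma(U)\le\pi+m$. We show that the witnesses force $P$ and $M$ to be large, while a good smaller label set forces them to be small.

**Lemma 1.** *(a) If $S=V$ and $|R|\ge2$, then $|P|+2|M|>c(\pi+2m)+2\zeta$.*

*(b) If $\zeta=0$, then $|P|+2|M|\ge c(\pi+2m)-4c\,\Gamma(S)$.*

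*Proof.* Let $w$ be the total weight of edges joining two different sets $P_v$. Counting edges gives $\Gamma(U)+\Gamma(M)+2w=\pi+2m$, so
$$D(U)+D(M)-2cw=|P|+2|M|-c(\pi+2m).\tag{5}$$
Let $N_j$ be the set of vertices of $V$ lying in at least $j$ of the witnesses of $R$. Then
$$\sum_{v\in R}|T_v|=\sum_{j=1}^{|R|}|N_j|,\qquad \sum_{v\in R}\Gamma(T_v)\ge\sum_{j=1}^{|R|}\Gamma(N_j)+2w.$$
To see the inequality, consider an edge whose ends lie in $p$ and $q$ witnesses. It is cut by exactly $|p-q|$ sets $N_j$ and by at least $|p-q|$ witnesses. An edge counted in $w$ is cut by two witnesses and by no $N_j$. Therefore
$$\sum_{v\in R}D(T_v)\le\sum_{j=1}^{|R|}D(N_j)-2cw.$$
For $j\ge2$ the set $N_j$ avoids $A$, so $D(N_j)\le\zeta$. We apply this for $j\ge3$, together with $D(T_v)>\zeta$.

In case (a) we obtain $D(N_1)+D(N_2)-2cw>2\zeta$. Since $N_1=U$ and $N_2=M$, the claim follows from (5).

In case (b) we obtain $D(N_1)+D(N_2)-2cw\ge0$. Each $N_j\setminus S$ avoids $A$, because $N_j\cap A\subseteq R\subseteq S$. By (3),
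$$D(N_j)\le D(N_j\cap S)+D(N_j\setminus S)+2c\,\Gamma(S)\le D(N_j\cap S)+2c\,\Gamma(S).$$
Since $N_1\cap S=U$ and $N_2\cap S=M$, the claim again follows from (5). $\square$

**Lemma 2.** *Let $S,O\subseteq V$ satisfy $|T|\le z+\Gamma(T)$ for all $T\subseteq S\setminus O$, and suppose $|A\cap S|>|O\cap S|$. Then there are $R\subseteq A\cap S$ and $v_0\in R$ such that $|(A\cap S)\setminus R|\le|O\cap S|$, $P\cap O=\emptyset$, and*
$$|P|\le z+\pi,\qquad |M|+|P_{v_0}|\le z+2\pi+m.$$

*Proof.* Form a bipartite graph on disjoint copies of $A\cap S$ and $O\cap S$, joining $v$ to $o$ when $o\in T_v$. Fix a maximum matching and an unmatched $v_0\in A\cap S$. Let $R$ consist of the vertices of $A\cap S$ reachable by alternating paths from unmatched vertices of $A\cap S$, including those vertices themselves. All of $(A\cap S)\setminus R$ is matched, which gives the size bound.

The neighbors of $R$ are the vertices of $O\cap U$. Each is reached by an alternating path through a nonmatching edge from $R$. By maximality it is also matched, and its partner lies in $R\setminus\{v_0\}$. It therefore lies in two witnesses of $R$. Hence $P\cap O=\emptyset$, and $|P|\le z+\Gamma(P)\le z+\pi$.

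For each $o\in O\cap U$ choose $X_o\ni o$ with $|X_o|+\Gamma(X_o)=a(o)$. The set $U\setminus\bigcup_oX_o$ lies in $S\setminus O$, and its cut is at most $\Gamma(U)+\sum_o\Gamma(X_o)$. Applying the hypothesis to it gives
$$|U|\le z+\Gamma(U)+\sum_{o\in O\cap U}a(o).$$
If $v$ is the partner of $o$, then $a(o)\le a(v)\le|P_v|+\Gamma(P_v)$, by (4) and because $v\in P_v$. The partners are distinct and differ from $v_0$. Thus
$$|P|+|M|\le z+(\pi+m)+|P|-|P_{v_0}|+\pi.\qquad\square$$

**Theorem 2.** *For any $z\ge0$ and $0<\epsilon\le1/2$, we can find in polynomial time a set $L$ with $|L|\le k$ and*
$$\Psi_{(1+\epsilon)z}(L)\ge\frac{\Psi_z^*}{1+2/\epsilon}.$$

*Proof.* Put $c=1+2/\epsilon\ge5$ and $\zeta=(1+\epsilon)z$. We claim that Prune$(t,c,\zeta)$ returns at most $k$ vertices whenever $\Psi_z^*\ge1/t$.

Scale so that $t=1$, let $O$ attain $\Psi_z^*$, and suppose $|A|>k$. Apply Lemma 2 with $S=V$. If $|R|=1$, then $T_{v_0}=P$ avoids $O$, so $D(T_{v_0})\le z$, contradicting (4). Hence Lemma 1(a) applies, and
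$$c(\pi+2m)+2\zeta<|P|+2|M|\le3z+5\pi+2m.$$
Rearranging,
$$(c-5)\pi+(2c-2)m<(1-2\epsilon)z.\tag{6}$$
We also have $\zeta<|T_{v_0}|\le|M|+|P_{v_0}|\le z+2\pi+m$, so $2\pi+m>\epsilon z$. The left side of (6) is then at least
$$\tfrac12(c-5)(2\pi+m)\ge\tfrac12(c-5)\epsilon z=(1-2\epsilon)z.$$
This contradiction proves the claim.

It remains to choose $t$. If $k\ge n-z$ or $\Psi_z^*=0$, any $k$ vertices will do. Otherwise $1/\Psi_z^*=(j-z)/q^*$ for integers $z<j\le n$ and $1\le q^*\le\bar W$, where $\bar W$ is the total edge weight. Call a run successful if it returns at most $k$ vertices.

For each $j$, bisect over integers $q$ with $t=(j-z)/q$. Keep a successful lower endpoint and an unsuccessful upper endpoint, starting from the formal values $0$ and $\bar W+1$. For the correct $j$, every $q\le q^*$ succeeds, so the lower endpoint finishes at $q^*$ or above. Return the successful run with smallest $t$, or any $k$ vertices if there is none. $\square$

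Taking $z=0$ and $\epsilon=1/2$ gives a factor of 5 for $\Psi$ itself. Some constant loss is necessary. The vertex cover reduction of Guillory and Bilmes [2011] has a gap of $3/2$, and suitable weights enlarge it.

**Theorem 3.** *It is NP-hard to approximate $\Psi_0^*$ within any fixed factor below $9/5$.*

*Proof.* Vertex cover is NP-hard on cubic graphs [Garey and Johnson, 1979]. Given such a graph, replace each edge by a path of $2\ell+1$ edges with weights $\omega_i=2^i+2^{2\ell-i}$ for $0\le i\le2\ell$. Call the result $H$. Subdividing an edge twice raises the minimum size of a vertex cover by exactly one [Poljak, 1974]. So for each fixed $\ell$ it is NP-hard to decide whether $H$ has a cover of size $k$.

For an edge $e$ of weight $\omega_e$, let $\sigma_e$ be the total weight of the other edges touching it. For interior edges of a path, $\sigma_e/\omega_e=5/2$. For end edges the ratio is $2+\omega_1/\omega_0$, which tends to $5/2$ as $\ell\to\infty$.

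Let $d_u$ be the weighted degree of $u$ in $H$, and put $n=\sum_ud_u$. Attach $d_u-1$ leaves to each $u$ by edges of weight $n$. This forms a group of $d_u$ vertices for each $u$.

Suppose $L$ is a vertex cover of $H$ and $T$ avoids $L$. If $T$ splits a group, then $\Gamma(T)\ge n\ge|T|$. Otherwise $T$ is the union of the groups of an independent set, and $\Gamma(T)=|T|$. Hence $\Psi(L)\ge1$.

If $H$ has no cover of size $k$, every $L$ with $|L|\le k$ misses both groups of some edge $e$. Their union shows that $\Psi(L)\le\sigma_e/(\sigma_e+2\omega_e)$, which tends to $5/9$. $\square$

Theorem 2 leaves one issue open: its factor diverges as $\epsilon\to0$. We next remove the extra outliers altogether.

## 4 Local Search Algorithm

The method has two steps. Pruning first concentrates the supply, so that the $k$ largest supplies account for everything an optimal set serves, up to a boundary term. Local search then recovers that term using larger edge capacities.

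For $t>0$, let $A$ be the output of Prune$(t,10,0)$, so that $g_{10t}(A)=n$. Take a corresponding maximum flow and let $b_v$ be the amount absorbed at $v$, with $b_v=0$ outside $A$. We call $b$ the *concentrated supply at level $t$*. Flow conservation gives
$$\big|\,b(T)-|T|\,\big|\le10t\,\Gamma(T)\quad\text{for all }T.\tag{7}$$

**Lemma 3.** *Let $b$ be the concentrated supply at level $t$. If $|T|\le t\,\Gamma(T)$ for all $T\subseteq S\setminus O$, then some $Q\subseteq S$ has $|Q|\le|O\cap S|$ and $b(Q)\ge b(S)-88t\,\Gamma(S)$.*

*Proof.* Scale so that $t=1$. If $|A\cap S|\le|O\cap S|$, take $Q=A\cap S$. Otherwise take $R$ from Lemma 2 with $z=0$, and set $Q=(A\cap S)\setminus R$. Lemmas 1(b) and 2 give
$$10(\pi+2m)-40\,\Gamma(S)\le|P|+2|M|\le5\pi+2m,$$
so $\pi\le8\Gamma(S)$. By (7),
$$b(S\setminus Q)=b(R)\le b(P)\le|P|+10\,\Gamma(P)\le11\pi\le88\,\Gamma(S).\qquad\square$$

For the second step, fix rational $b\ge0$ and $s>0$, and define
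$$G=g_s^b,\qquad \varphi(L)=G(L)-b(L),\qquad B=\max_{|Q|=k}b(Q),\qquad F(L)=b(L)+\tfrac12\varphi(L)-B.$$
Here $\varphi(L)\ge0$ is the largest flow into $L$ from supplies outside $L$, and $F$ is submodular. The right of Figure 1 shows a local search on $F$. The next lemma says that it loses a constant factor on $\varphi$ and nothing on $b$.

**Lemma 4.** *Swap$(b,s)$ runs in polynomial time, and its output $L$ satisfies*
$$G(L)\ge b(Q)+\frac{\varphi(Q)}{32}=\frac{31\,b(Q)+G(Q)}{32}\qquad\text{for all }|Q|\le k.$$

*Proof.* Initially $F\ge0$. If $q$ is a common denominator of $s$ and the entries of $b$, then $F\ge1/(2q)$ after the first swap. Each later swap multiplies $F$ by more than $1+1/k$, and always $F\le b(V)$. So the number of swaps is polynomial.

The claimed lower bound is monotone in $Q$, so assume $|Q|=k$. Put $\rho=B-b(Q)\ge0$. Let $I\subseteq L\setminus Q$ and $J\subseteq Q\setminus L$ have equal size. Since $(Q\setminus J)\cup I$ has size $k$,
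$$b(I)-b(J)\le\rho.\tag{8}$$
For $v\in L$ and $o\notin L$, submodularity and the stopping rule give
$$[F(L-v)-F(L)]+[F(L+o)-F(L)]\le F(L-v+o)-F(L)\le\frac{F(L)}k\le\frac{\varphi(L)}{2k}.$$
Sum this over a pairing of $I$ with $J$. By submodularity again, $F(L\setminus I)+F(L\cup J)-2F(L)\le\varphi(L)/2$. With (8), this yields
$$\varphi(L\setminus I)+\varphi(L\cup J)\le\Lambda\triangleq3\varphi(L)+2\rho.\tag{9}$$
In particular, $\varphi(L\setminus I)\le\Lambda$ for every $I\subseteq L\setminus Q$.

Decompose a maximum flow for $\varphi(Q)$ into paths from $V\setminus Q$ to $Q$. Paths starting outside $L$ carry at most $\varphi(L\cup Q)$. Paths ending in $L\cap Q$ carry at most $\varphi(L\cap Q)$. By (9), these two kinds together carry at most $\Lambda$.

Every other path runs from some $v\in L\setminus Q$ to some $o\in Q\setminus L$. Let $f(v,o)$ be the flow on such paths, let $f_o=\sum_vf(v,o)$, and let $h(o)$ be a vertex $v$ maximizing $f(v,o)$. We ignore vertices $o$ with $f_o=0$. We bound the flow from vertices other than $h(o)$ first, and then the flow from $h(o)$.

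Choose $I\subseteq L\setminus Q$ uniformly at random and let $x_o=\sum_{v\in I}f(v,o)$. For all $o$ simultaneously, we can send $\min(x_o,f_o-x_o)$ units from $I$ to $o$, and then backwards along the other paths into $L\setminus I$. No path is used beyond its original flow, so all supplies and capacities are respected. Therefore
$$\Lambda\ge\mathbb E\,\varphi(L\setminus I)\ge\sum_o\frac{\mathbb E[x_o(f_o-x_o)]}{f_o}=\sum_o\frac{f_o^2-\sum_vf(v,o)^2}{4f_o}\ge\frac14\sum_o\big(f_o-f(h(o),o)\big).$$

Next, send $\min(b_o,f(h(o),o))$ units backwards from each $o$ to $h(o)$. This is a feasible flow for $\varphi(L)$. Consider a vertex $v$ that receives less than $\sum_{o:h(o)=v}f(v,o)$. Some $o_v$ with $h(o_v)=v$ then sends its whole supply to $v$, so the shortfall at $v$ is at most $b_v-b_{o_v}$. The vertices $o_v$ are distinct, so by (8) the shortfalls total at most $\rho$. Hence $\sum_of(h(o),o)\le\varphi(L)+\rho$.

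Adding the three estimates gives
$$\varphi(Q)\le\Lambda+4\Lambda+\varphi(L)+\rho=16\varphi(L)+11\rho.$$
Finally, $F(L)\ge0$ implies
$$G(L)\ge B+\tfrac12\varphi(L)=b(Q)+\rho+\tfrac12\varphi(L)\ge b(Q)+\varphi(Q)/32.\qquad\square$$

We now combine the two steps. The boundary term in Lemma 3 is controlled by the rate at which $g_t(O)$ grows with $t$. Among sufficiently many levels, one has a boundary term that is small compared with the total growth. Lemma 4 collects a fixed fraction of that total growth.

**Theorem 4.** *There is an absolute constant $C$ such that, for any $t>0$, we can find in deterministic polynomial time a set $L$ with $|L|\le k$ and*
$$g_{Ct}(L)\ge\max_{|O|\le k}g_t(O).$$
*Consequently, for any $z\ge0$, we can find in deterministic polynomial time a set $L$ with $|L|\le k$ and $\Psi_z(L)\ge\Psi_z^*/C$.*

*Proof.* Put $r=25000$, $t_i=2^it$, $s=3000\,t_r$ and $C=3010\cdot2^r$. For $i=1,\dots,r$, compute the concentrated supply $b$ at level $t_i$ and run Swap$(b,s)$. Return the output with the largest value of $g_{Ct}$.

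Fix $O$ with $|O|\le k$, and let $\Delta=g_{t_r}(O)-g_t(O)$. Let $S_i\supseteq O$ attain the minimum defining $g_{t_i}(O)$, and put $\gamma_i=t_i\Gamma(S_i)$. Then
$$g_{t_{i-1}}(O)\le|S_i|+t_{i-1}\Gamma(S_i)=g_{t_i}(O)-\gamma_i/2.$$
Thus $\sum_{i=1}^r\gamma_i\le2\Delta$, and some $i$ has $\gamma_i\le\Delta/12500$. Fix this $i$. Write $S=S_i$ and $\gamma=\gamma_i$, and let $b,G,\varphi,L$ belong to the $i$th run. By (7),
$$g_{Ct}(L)\ge G(L),\qquad G(O)\ge g_{t_r}(O)=g_t(O)+\Delta.\tag{10}$$
We construct two comparison sets for Lemma 4.

For $T\subseteq S\setminus O$, the choice of $S$ gives $|S|+t_i\Gamma(S)\le|S\setminus T|+t_i\Gamma(S\setminus T)$. Since $\Gamma(S\setminus T)\le\Gamma(S)+\Gamma(T)$, we get $|T|\le t_i\Gamma(T)$. So Lemma 3 applies to $S$ and to every subset of $S$. Applying it to $S$ and using (7), we obtain $Q_0\subseteq S$ with $|Q_0|\le k$ and
$$b(Q_0)\ge b(S)-88\gamma\ge|S|-98\gamma\ge g_t(O)-99\gamma.\tag{11}$$
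Lemma 4 gives
$$32\,G(L)\ge32\,b(Q_0)+\varphi(Q_0).\tag{12}$$

Let $X\supseteq Q_0$ attain the minimum defining $G(Q_0)$. Then $G(X)=G(Q_0)$ and $s\,\Gamma(X)\le\varphi(Q_0)$. Apply Lemma 3 to $S\cap X$, which contains $Q_0$ and has cut at most $\Gamma(S)+\Gamma(X)$. Since $88t_i/s\le1/32$, we obtain $Q_1\subseteq X$ with $|Q_1|\le|O\cap X|$ and
$$b(Q_1)\ge b(Q_0)-88\gamma-\varphi(Q_0)/32.$$
The set $Q=Q_1\cup(O\setminus X)$ has at most $k$ vertices. Submodularity and monotonicity give
$$G(Q)+G(X)\ge G(Q\cup X)+G(Q\cap X)\ge G(O)+b(Q_1).$$
Applying Lemma 4 to $Q$, with $G(X)=b(Q_0)+\varphi(Q_0)$, we get
$$\begin{aligned}32\,G(L)&\ge32\,b(Q_1)+G(O)-b(Q_0)-\varphi(Q_0)\\&\ge31\,b(Q_0)+G(O)-2816\gamma-2\varphi(Q_0).\end{aligned}\tag{13}$$

Adding twice (12) to (13) cancels $\varphi(Q_0)$. By (10) and (11),
$$96\,G(L)\ge95\,b(Q_0)+G(O)-2816\gamma\ge96\,g_t(O)+\Delta-12221\gamma\ge96\,g_t(O).$$
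Together with (10), this proves the first statement.

For the second, call a run successful if $g_{Ct}(L)\ge n-z$. By (1), success certifies $\Psi_z(L)\ge1/(Ct)$, and every $t$ with $\Psi_z^*\ge1/t$ succeeds. The search over $t$ in the proof of Theorem 2 completes the argument. $\square$

**Corollary 1.** *Let $\alpha,\beta\ge0$ be given. Suppose some learner with at most $k$ deterministic, possibly adaptive, queries has expected error at most $\alpha+\beta\Phi(y)$ for every $y$. Then a polynomial time learner using one batch of at most $k$ labels satisfies, for every $y$,*
$$\mathbb E\|y-\hat y\|^2\le\alpha+C\beta\,\Phi(y).$$
*For each $0<\epsilon\le1/2$, another such learner has expected error at most $(1+\epsilon)\alpha+(1+2/\epsilon)\beta\,\Phi(y)$.*

*Proof.* The converse in Theorem 1 gives $\Psi^*_{2\alpha}\ge1/\beta$. Select labels by Theorem 4 or Theorem 2 with $z=2\alpha$, and use flow prediction. $\square$

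We have not tried to optimize $C$. Finding a small constant with exactly $z$ outliers remains open, as does closing the gap to Theorem 3. The corollary makes no comparison with learners that choose their queries at random.

## 5 Related Work

Guillory and Bilmes [2009] introduced $\Psi$, gave a heuristic for maximizing it, and observed its sensitivity to outliers in experiments. Cesa-Bianchi et al. [2010] obtained a constant factor on unweighted trees. On general graphs, Guillory and Bilmes [2011] and Cohen-Addad et al. [2025] match $\Psi_0^*$ using a logarithmic factor more labels. Both papers also prove hardness results.

John et al. [2026] keep the budget at $k$ and obtain a factor $\tilde O(\log^{1.5}n)$ by solving the problem on a tree cut sparsifier. The randomized sparsifier of Hajiaghayi [2026] improves this to $O(\log n\sqrt{\log\log n})$. Such sparsifiers have worst case quality $\Omega(\log n)$, so better sparsifiers alone cannot give a constant. All of these results concern $z=0$. We know of no earlier approximation guarantee for $\Psi_z$ with $z>0$.

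The flow formulation for $z=0$ appears in Cohen-Addad et al. [2025]. It is a case of simultaneous source location, for which Andreev et al. [2009] gave a polylogarithmic capacity violation. Deleting sources in sorted order is a known technique for source location with non-simultaneous demands [Arata et al., 2002]. The set $R$ in Lemma 2 is the usual alternating path construction from Hall's theorem.

An explicit outlier budget follows the approach of Charikar et al. [2001] to metric facility location. Lemma 4 builds on local search for nonmonotone submodular functions [Feige et al., 2011, Lee et al., 2009]. Guarantees that lose nothing on a linear term were given by Sviridenko et al. [2017] when the submodular term is monotone. Our $\varphi$ is not monotone, and the proof relies instead on reversing flow paths in an undirected graph.
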